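# Lower Bounds for Oracle-based Approaches to Price-setting Problems in Logistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much information an algorithm must pass to an oracle in order to solve the bilevel price-setting hub location problem. Pommerening et al. reduce an instance with $N$ nodes and $m$ customers per relation to one prize-collecting instance with up to $N^2m$ prizes.

Our main result is that the size of this reduction is essentially optimal for $m\le N^2$, whatever the oracle. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no deterministic polynomial-time algorithm solves the problem exactly with queries of total length $O(N^{2+\gamma-\varepsilon})$, where $m=N^\gamma$, $0\le\gamma\le2$, and $\varepsilon>0$. This holds for every fixed rational discount factor in $(0,1)$, with polynomially bounded integer data, four hubs, and all nodes on a line. For polynomially bounded integer data, $O(N^4\log N)$ bits always suffice, and so does one classical hub location instance with $O(N^2)$ nodes.

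We also consider the general price-setting problem with $n$ services, nonnegative costs, and no setup costs. If the structures are accessible only through an oracle accepting $k$ prizes per service, the best approximation ratio of a randomized algorithm with polynomially many calls is $(1+o(1))\frac{k}{\ln n}(1-n^{-1/k})$. This result is unconditional.

## 1 Introduction

In hub location with pricing, a carrier designs a network and sets a price for each origin-destination relation, and customers book a shipment if they can afford it. Pommerening, Hügging, Henke, Buchheim, and Clausen [13] model this as a bilevel problem and solve it by one call to an oracle for a prize-collecting hub location problem. Their decomposition creates one prize per customer, and a merging step then reduces the number of prizes. In their experiments, merging shortens the running time considerably.

This raises the question of how far the oracle's instance can be shrunk. One would like to reach a single prize per relation, in the spirit of hub location with profits [1, 16], or the classical hub location problem. Both are described by $O(N^2)$ numbers, where $N$ is the number of nodes. NP-hardness cannot settle the question, as it ignores polynomial differences in size.

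We answer it for polynomially bounded integer data and fixed rational discount factors in $(0,1)$, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. With $m$ customers per relation, a deterministic polynomial-time exact algorithm has to send
$$N^2\min\{m,N^2\}$$
bits to its oracle in the worst case, up to a factor $N^{\varepsilon}$ for any $\varepsilon>0$, and one call attains this bound. The lower bound allows adaptive calls to an arbitrary oracle. It holds on a line with four hubs, where the classical problem is polynomially solvable. We also give a reduction to the classical problem with general costs on $O(N^2)$ nodes. For one call with short numbers, the exponent two is optimal. In this sense, the bilevel structure squares the size of the network.

For approximate solutions, far fewer prizes are needed. We determine the asymptotically exact trade-off between the number of prizes and the approximation ratio for the general price-setting problem of [13], with nonnegative costs and no setup costs. An oracle with one prize per service loses a factor of $(1+o(1))\ln n$, where $n$ is the number of services.

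Our main proof uses the framework of Dell and van Melkebeek [4] and the idea of Dell and Marx [3] of arranging many instances in a grid. The closest bound we know is due to Jansen and Włodarczyk [8]. They show that NP-hard Boolean maximization problems with pairwise terms have compression exponent two. For fixed hubs, our instances are problems of this kind. The additional factor of up to $N^2$ comes from storing data in the demand curve of each relation, where the positions of two hubs determine which entry is read. The obstacles are that profit is always a convex, nonincreasing function of cost, and that the line allows only a few kinds of interaction between nodes.

For classical single allocation, Sohn and Park show that two hubs are tractable [14], while three fixed hubs lead to an NP-hard problem [15]. Grüne et al. [6] study the complexity of pricing games in which the follower solves a combinatorial problem, and Buchheim [2] proves oracle lower bounds in robust optimization. Jin and Li [9] bound the revenue lost through a short price list. There the restriction applies to the solution, whereas ours applies to the queries. To our knowledge, no lower bound on the size of the oracle's instance was known for the problems of [13].

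The paper is organized as follows. Section 2 introduces the problem and the oracle model. Section 3 proves the main lower bound, and Section 4 shows that it is tight. Section 5 treats approximate solutions of the general problem, and Section 6 concludes.

## 2 The price-setting problem and its oracles

### 2.1 The price-setting hub location problem

We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. An instance has a set $V$ of $N$ nodes, costs $c_{ij}\ge0$, a discount factor $\alpha\in[0,1]$, and a number $\kappa$ of hubs. A *hub network* is a map $h\colon V\to V$ whose image, the set of hubs, has $\kappa$ elements and is fixed pointwise by $h$. Shipping one unit on relation $(i,j)$ costs
$$\tilde c_{ij}(h)=c_{i,h(i)}+\alpha\,c_{h(i),h(j)}+c_{h(j),j}.$$
The *classical* problem minimizes $\sum_{i,j}a_{ij}\tilde c_{ij}(h)$ for given demands $a_{ij}\ge0$.

In the price-setting problem, each relation has at most $m$ customers. Customer $z$ has a volume $a^z>0$ and a budget $b^z\ge0$, and books exactly if the unit price is at most the *unit budget* $p^z=b^z/a^z$. Following [13], we assume $p^1>p^2>\cdots$. Put $A^z=a^1+\dots+a^z$. The leader either prices out all customers of a relation or charges one of the unit budgets. At unit cost $c$, her best profit from the relation is therefore
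$$f(c)=\max\Big\{0,\ \max_z A^z(p^z-c)\Big\}.\tag{1}$$
This function is convex and nonincreasing. Writing $f_{ij}$ for the function of relation $(i,j)$, the bilevel problem of [13] becomes
$$\mathrm{OPT}=\max_h F(h),\qquad F(h)=\sum_{i,j\in V}f_{ij}(\tilde c_{ij}(h)).\tag{PS-BHLP}$$
Its decision version asks whether $\mathrm{OPT}\ge\Theta$ for a given number $\Theta$.

A class of instances is *polynomially bounded* if costs, volumes, and budgets are integers bounded by a fixed polynomial in $N$. A *line instance* has $V\subset\mathbb Z$ and $c_{ij}=|i-j|$.

In the prize-collecting problem (PC-HLP), each relation has a list of *prizes* $(a,\lambda)$ with $a>0$. Each prize contributes $(\lambda-a\,\tilde c_{ij}(h))^+$ to the objective, which is maximized. The next lemma restates the reduction of [13] for a subset of the terms in (1). The construction corresponds to Myerson's ironing [12].

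**Lemma 1.** *For any set $I$ of customers of a relation, the function $f^I(c)=\max\{0,\max_{z\in I}A^z(p^z-c)\}$ is the total contribution of at most $|I|$ prizes.*

*Proof.* Let $l_0=0,l_1,\dots,l_r$ be the affine pieces of $f^I$ from right to left, so that $r\le|I|$. Each difference $l_u-l_{u-1}$ is a decreasing affine function that vanishes at the $u$-th breakpoint from the right. Hence $f^I=\sum_{u=1}^r(l_u-l_{u-1})^+$. □

### 2.2 Oracle algorithms

An *oracle algorithm* is a deterministic polynomial-time algorithm that may send adaptive queries to a computationally unbounded oracle. The oracle sees only the queries. The *cost* of the algorithm is their total length in bits. This is the oracle communication model of [4]. On polynomially bounded instances, the algorithm of [13] has cost $O(N^2m\log N)$.

We use the following result, known as the complementary witness lemma.

**Lemma 2** (Dell and van Melkebeek [4]). *Let $\mathcal L$ be a language and $T\colon\mathbb N\to\mathbb N\setminus\{0\}$ be polynomially bounded. Suppose that an oracle algorithm of cost $O(T(q)\log T(q))$ decides, given at most $T(q)$ strings of length at most $q$, whether one of them belongs to $\mathcal L$. Then $\mathcal L\in\mathrm{coNP/poly}$.*

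The inclusion $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ would collapse the polynomial hierarchy; see [4].

## 3 The lower bound

**Theorem 1.** *Let $\alpha\in(0,1)$ and $\gamma\in[0,2]$ be rational, and let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no oracle algorithm of cost $O(N^{2+\gamma-\varepsilon})$ decides (PS-BHLP) with discount factor $\alpha$. This holds even for a polynomially bounded class of line instances with $\kappa=4$ and at most $N^\gamma$ customers per relation.*

The theorem follows from a construction that packs many clique instances into a small network.

**Proposition 1.** *Fix a rational $\alpha\in(0,1)$. Let integers $q\ge2$ and $t\ge r\ge1$ be given, together with graphs $G_{\sigma\tau d}$ on the vertex set $[2q]$ for all $\sigma,\tau\in[t]$ and $d\in[r^2]$. In polynomial time, one can compute a line instance and a number $\Theta$ with the following properties.*

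1. *We have $\kappa=4$ and $N=12tq+2r+4$, and each relation has at most $r^2$ customers.*
2. *All data are integers bounded by a polynomial in $N$ that depends only on $\alpha$.*
3. *We have $\mathrm{OPT}\ge\Theta$ if and only if one of the graphs has a clique of size $q$.*

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Let $\mathcal L$ be the NP-complete language of graphs of even order that have a clique on half of their vertices. Consider strings of length at most $q$, where $q\ge2$. By adding equally many universal and isolated vertices, we turn each of them into an equivalent graph on $[2q]$. Malformed strings become edgeless graphs.

Set $t=q^{\lceil4/\varepsilon\rceil}$, $r=\lfloor t^{\gamma/2}\rfloor$, and $T(q)=t^2r^2\ge t^{2+\gamma}/4$. Given at most $T(q)$ strings, pad the list with edgeless graphs and apply Proposition 1. The resulting instance has $N\le15tq$ nodes and at most $r^2\le N^\gamma$ customers per relation. Since $q^4\le t^\varepsilon$, an algorithm as in the theorem would decide it at cost
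$$O(t^{2+\gamma-\varepsilon}q^4)=O(T(q)).$$
Lemma 2 then gives $\mathcal L\in\mathrm{coNP/poly}$. □

The rest of this section proves Proposition 1. The allocation of the nodes will choose $\sigma$, $\tau$, and a set of $q$ vertices, while the positions of two hubs will choose $d$.

### 3.1 The network

Call a hub network on a line *local* if every non-hub is allocated to the nearest hub on its left or to the nearest hub on its right.

**Lemma 3.** *On a line, every hub network can be made local without changing its hubs or increasing any $\tilde c_{ij}$.*

*Proof.* Reallocate a node $i$ from hub $k$ to a hub $k'$ between $i$ and $k$. Its access cost falls by $|k-k'|$, while the inter-hub cost of each affected relation rises by at most $\alpha|k-k'|$. □

Since every $f_{ij}$ is nonincreasing, it suffices to consider local networks.

Let $\beta=1-\alpha$, let $\nu$ be the denominator of $\alpha$, and put
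$$D=r^2,\qquad \Delta=2\nu(D+1),\qquad \eta=\beta\Delta/2,\qquad \omega=\Delta N^2.$$
Note that $\eta$ is an integer larger than $D$. Let $\Lambda$ be a multiple of $\Delta$ with $\alpha\Lambda\ge4\omega$, to be fixed in Section 3.2. All nodes will be distinct multiples of $\Delta$.

There are four groups of *sites*:
$$S_0=\{0\},\quad S_1=\{2\Lambda+\Delta(r-k):k\in[r]\},\quad S_2=\{4\Lambda+\Delta r(l-1):l\in[r]\},\quad S_3=\{6\Lambda\}.$$
A pair of sites from $S_1\times S_2$ has *index* $d=k+r(l-1)$. Each $d\in[D]$ occurs exactly once, and the two sites are at distance $2\Lambda-\Delta r+\Delta d$. A hub network is *proper* if it has one hub in each group. Its index is that of its two middle hubs.

Let $U$ be a set of $4tq$ Boolean variables, named $y_{\sigma v}$ and $y'_{\tau v}$ for $\sigma,\tau\in[t]$ and $v\in[2q]$. The remaining nodes are *terminals*, arranged in layers $V_0,\dots,V_4$. For $\ell=1,2,3$, layer $V_\ell$ has one terminal $(\xi,\ell)$ for each $\xi\in U$. The layers $V_0$ and $V_4$ each consist of a single *anchor*. We place layer $V_\ell$ in the interval $[(2\ell-1)\Lambda,(2\ell-1)\Lambda+\omega]$. Groups and layers thus alternate along the line:
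$$V_0\quad S_0\quad V_1\quad S_1\quad V_2\quad S_2\quad V_3\quad S_3\quad V_4 .$$

Consider a proper local network. For a terminal $i$, let $R_i=1$ if it is allocated to the right and $R_i=0$ otherwise, and let $L_i=1-R_i$. The left anchor always has $R_i=1$, and the right anchor always has $L_i=1$.

For $i\in V_\ell$ and $j\in V_{\ell'}$ with $\ell<\ell'$, put $\bar c_{ij}=2\Lambda+2\alpha\Lambda(\ell'-\ell-1)$. Rounding all nodes down to multiples of $\Lambda$ changes each distance by at most $\omega$. Therefore
$$\big|\tilde c_{ij}(h)-\bar c_{ij}-2\alpha\Lambda(L_i+R_j)\big|\le3\omega.\tag{2}$$
So the relation is cheap exactly if $R_iL_j=1$.

For $i\in V_1$ and $j\in V_3$, we also need the exact cost. Put $C_{ij}=(j-i)-\beta(2\Lambda-\Delta r)$, an integer with $|C_{ij}-\bar c_{ij}|\le2\omega$. If $R_iL_j=1$, the cost is $(j-i)-\beta(h(j)-h(i))$. Together with (2), this shows that in a network of index $d$,
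$$\tilde c_{ij}(h)=C_{ij}-2\eta d\quad\text{if }R_iL_j=1,\qquad \tilde c_{ij}(h)\ge C_{ij}\quad\text{otherwise}.\tag{3}$$

### 3.2 Selecting a set of vertices

Call an allocation of the terminals *consistent* if $R_{\xi,1}=L_{\xi,2}=L_{\xi,3}$ for all $\xi\in U$. We regard this common value as the value of $\xi$. A consistent allocation is *valid* if there are $\sigma,\tau\in[t]$ and a set $Q\subseteq[2q]$ of size $q$ such that the variables with value one are exactly $y_{\sigma v}$ and $y'_{\tau v}$ for $v\in Q$.

**Lemma 4.** *One can compute in polynomial time nonnegative integers $\Gamma^*$ and $w_{ij}$, for terminals $i,j$ with $i$ in a lower layer than $j$, such that*
$$\Gamma=\sum_{i,j}w_{ij}R_iL_j$$
*equals $\Gamma^*$ for valid allocations and is at most $\Gamma^*-1$ for all others. These integers are polynomially bounded in $N$ and independent of $\Lambda$. Moreover, $w_{ij}=0$ for $i=(\xi,1)$ and $j=(\zeta,3)$ with $\xi\ne\zeta$.*

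*Proof.* Consider the quadratic function
$$P=\Big(\sum_{\sigma,v}y_{\sigma v}-q\Big)^2+\sum_v\Big(\sum_\sigma y_{\sigma v}-\sum_\tau y'_{\tau v}\Big)^2+\sum_{\sigma\ne\tau}\sum_{v,v'}\big(y_{\sigma v}y_{\tau v'}+y'_{\sigma v}y'_{\tau v'}\big).$$
It is nonnegative and integral, and it vanishes exactly at the assignments of valid allocations.

Expand $-P$ as a multilinear polynomial. Replace each $-\xi\zeta$ by $(1-\xi)\zeta-\zeta$, and then each $-\xi$ by $(1-\xi)-1$. For some integer $P_0$, this writes $P_0-P$ as a nonnegative integer combination of terms of the forms $\xi$, $1-\xi$, $\xi\zeta$, and $(1-\xi)\zeta$. Since $P$ has a zero, $P_0\ge0$. Substitute for these terms, respectively,
$$R_{\xi,1},\qquad L_{\xi,1},\qquad R_{\xi,1}L_{\zeta,2},\qquad R_{\xi,2}L_{\zeta,3}.$$
Let $\Gamma_0$ be the result, and let $W_0$ be the sum of its coefficients. We always have $0\le\Gamma_0\le W_0$, and $\Gamma_0=P_0-P$ for consistent allocations.

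For $\ell\in\{2,3\}$, the expression $2R_{\xi,1}L_{\xi,\ell}+L_{\xi,1}+R_{\xi,\ell}$ equals two if $R_{\xi,1}=L_{\xi,\ell}$, and one otherwise. Define
$$\Gamma=\Gamma_0+(W_0+1)\sum_{\xi\in U}\sum_{\ell=2}^3\big(2R_{\xi,1}L_{\xi,\ell}+L_{\xi,1}+R_{\xi,\ell}\big),\qquad \Gamma^*=P_0+4|U|(W_0+1).$$
A consistent allocation has $\Gamma=\Gamma^*-P$. An inconsistent one has
$$\Gamma\le W_0+(W_0+1)(4|U|-1)\le\Gamma^*-1.$$
Finally, the anchors turn each linear term into a product of the required form. The only products linking $V_1$ to $V_3$ are $R_{\xi,1}L_{\xi,3}$. □

We now fix the remaining scales:
$$K=3\omega N^2,\qquad M=K+1,\qquad H=N^2M(\eta D^2+D),\qquad W=H+2K+1.$$
Let $\Lambda$ be the smallest multiple of $\Delta$ with $\alpha\Lambda\ge\max\{4\omega,\ W\max_{i,j}w_{ij}\}$.

**Selector customers.** Each relation with $w_{ij}>0$ receives one customer with volume one and budget $\bar c_{ij}+Ww_{ij}$. By (2), its profit in a proper local network is zero if $R_iL_j=0$, and within $3\omega$ of $Ww_{ij}$ otherwise. The total profit from these customers thus differs from $W\Gamma$ by at most $K$.

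### 3.3 Storing the graphs in the demand curves

Consider the terminals $i=(y_{\sigma v},1)$ and $j=(y'_{\tau v'},3)$. By Lemma 4, their relation has no customer so far. It will record the pair $vv'$ for all $D$ graphs $G_{\sigma\tau1},\dots,G_{\sigma\tau D}$ at once. Let $\chi_z=1$ if $vv'$ is an edge of $G_{\sigma\tau z}$, and $\chi_z=0$ otherwise.

**Graph customers.** The relation $(i,j)$ receives $D$ customers of volume $M$, with unit budgets
$$p^z=C_{ij}-\eta z+\chi_z\qquad(z\in[D]).$$
These are strictly decreasing and smaller than $C_{ij}$, since $\eta\ge2$. They are positive, since $C_{ij}\ge2\Lambda-2\omega>\eta D$.

**Lemma 5.** *In a proper local network of index $d$, the profit from this relation is $R_iL_j\,M(\eta d^2+d\chi_d)$.*

*Proof.* If $R_iL_j=0$, the cost exceeds every unit budget by (3). Otherwise, the cost is $C_{ij}-2\eta d$, and charging $p^z$ earns
$$Mz\,(2\eta d-\eta z+\chi_z)=M\big(\eta d^2-\eta(z-d)^2+z\chi_z\big).$$
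For $z\ne d$, this is less than $M\eta d^2$, because $\eta>D\ge z$. Hence the maximum in (1) is attained at $z=d$. □

The leader's optimal price thus reads the entry $\chi_d$. The term $\eta d^2$ makes the stored sequence convex, but it also favors large indices. We cancel this effect next.

By Lemma 5, the graph customers yield a total profit of at most $H$ in a proper local network. For a valid allocation with data $\sigma,\tau,Q$, exactly $q^2$ of their relations have $R_iL_j=1$. Their total profit is then
$$\psi(d)-2Md\,\mu,\qquad\text{where }\ \psi(d)=M\big(q^2\eta d^2+q(q-1)d\big)\le H\tag{4}$$
and $\mu$ is the number of nonadjacent unordered pairs in $Q$ in the graph $G_{\sigma\tau d}$.

### 3.4 Fixing the hubs

Let $Z$ be the sum of all budgets introduced so far. In any hub network, these customers yield a profit of at most $Z$. Put $B=Z+H+1$.

**Site customers.** Each relation $(k,l)\in S_1\times S_2$ of index $d$ receives one customer of volume $B-\psi(d)$. The relation $(k,l)\in S_0\times S_3$ receives one customer of volume $4B$. In both cases, the unit budget is the integer $\alpha c_{kl}+1$.

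If both $k$ and $l$ are hubs, the cost is $\alpha c_{kl}$, so the profit equals the volume. Otherwise, the profit is zero, because the triangle inequality gives
$$\tilde c_{kl}(h)\ge\alpha c_{kl}+\beta\big(c_{k,h(k)}+c_{h(l),l}\big)\ge\alpha c_{kl}+\beta\Delta\ge\alpha c_{kl}+1 .$$

*Proof of Proposition 1.* Set $\Theta=5B+W\Gamma^*-K$. Properties 1 and 2 follow from the construction. For Property 3, we distinguish three kinds of local networks.

First, let $h$ be improper. If both outer sites are hubs, no pair from $S_1\times S_2$ consists of hubs. Otherwise, the four hubs contain at most four such pairs. In both cases, the site customers yield at most $4B$. As $B>Z+K$, we obtain $F(h)\le4B+Z<\Theta$.

Second, let $h$ be proper with an invalid allocation. The site customers yield at most $5B$, so Lemma 4 gives
$$F(h)\le5B+W(\Gamma^*-1)+K+H<\Theta.$$

Third, let $h$ be proper of index $d$, with a valid allocation given by $\sigma,\tau,Q$. The site customers yield $5B-\psi(d)$, and (4) gives
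$$\big|F(h)-(5B+W\Gamma^*-2Md\,\mu)\big|\le K.$$
If $\mu=0$, then $F(h)\ge\Theta$. If $\mu\ge1$, then $F(h)<\Theta$, because $M>K$.

Every choice of $\sigma,\tau,d,Q$ is realized by a network of the third kind. Hence $\mathrm{OPT}\ge\Theta$ exactly if some set $Q$ is a clique in some graph $G_{\sigma\tau d}$. □

## 4 Tightness

In Sections 4.1 and 4.2, the discount factor is a fixed rational number in $(0,1)$, while $\kappa$ is arbitrary and the costs need not be metric.

### 4.1 The prize-collecting oracle

For $m\le N^2$, the reduction of [13] already matches Theorem 1. For larger $m$, it can be improved.

**Proposition 2.** *(PS-BHLP) reduces in polynomial time to one instance of (PC-HLP) on the same network with at most $\min\{m,N^2\}$ prizes per relation. On a polynomially bounded class, this gives an oracle algorithm of cost $O(N^2\min\{m,N^2\}\log N)$.*

*Proof.* The cost of relation $(i,j)$ always has the form $c_{ik}+\alpha c_{kl}+c_{lj}$. For each of these at most $N^2$ values at which $f_{ij}$ is positive, choose a customer attaining the maximum in (1). Let $I$ be the set of chosen customers. Then $f_{ij}^I$ and $f_{ij}$ agree at all attainable costs, and Lemma 1 applies.

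In a polynomially bounded class, there are only polynomially many distinct unit budgets, so each $A^z$ is polynomially bounded. Each prize is the difference of two lines in (1) and thus has $O(\log N)$ bits. □

### 4.2 The classical oracle

The classical oracle suffices as well if the network may grow quadratically.

**Theorem 2.** *On a polynomially bounded class, (PS-BHLP) reduces in polynomial time to one classical hub location instance with the same discount factor, $O(N^2)$ nodes, and rational data of $O(\log N)$ bits each. The costs of this instance need not be metric.*

*Proof.* Let $V=[N]$. We first describe hub networks by $2N$ variables subject to pairwise conditions. The variable $X_i\in V$ represents $h(i)$. The variable $Y_i$ counts hubs and takes values $(u,u')$ with $0\le u\le\kappa$ and $u'\in\{u,u+1\}$. We restrict $Y_1$ to $u=0$ and $Y_N$ to $u'=\kappa$. The conditions are:

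- If $X_i=k$, then $X_k=k$.
- The two entries of $Y_i$ differ if and only if $X_i=i$.
- The second entry of $Y_i$ equals the first entry of $Y_{i+1}$.

The assignments satisfying these conditions correspond exactly to the hub networks.

Let $\Phi$ be the sum of all budgets and $\Omega=N^2\Phi+1$. For each ordered pair of distinct variables, we define a nonnegative penalty depending on their values. It is $\Omega$ if the values violate a condition. Otherwise:

- For $(X_i,X_j)$ with values $k,l$, it is $\Phi-f_{ij}(c_{ik}+\alpha c_{kl}+c_{lj})$.
- For $(X_i,Y_i)$ with $X_i=k$, it is $\Phi-f_{ii}(c_{ik}+\alpha c_{kk}+c_{ki})$.
- For all other pairs, it is zero.

The total penalty is $N^2\Phi-F(h)<\Omega$ for a hub network $h$, and at least $\Omega$ for any other assignment.

The classical instance has one node for each variable and one node for each possible value of each variable. It has $2N$ hubs and a unit demand for each ordered pair of distinct variable nodes. Loops and arcs between a variable node and its own value nodes cost zero. An arc between value nodes of different variables costs the corresponding penalty divided by $\alpha$. All other arcs cost $\Omega/\alpha$.

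In a solution of cost less than $\Omega$, each variable node is allocated to itself or to one of its own value nodes. The first option is impossible, as the inter-hub arc to the hub of another variable would contribute $\Omega$. The solution therefore defines an assignment, and its cost is the total penalty. Conversely, every assignment gives a solution of that cost by opening its $2N$ value nodes. □

**Corollary 1.** *Let $\varepsilon>0$ and assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Then the bound $O(N^2)$ in Theorem 2 cannot be replaced by $O(N^{2-\varepsilon})$. This remains true if the target instance may have numbers of $N^{o(1)}$ bits and may be an instance of (PC-HLP) with one prize per relation.*

*Proof.* Such an instance has $N^{4-2\varepsilon+o(1)}$ bits, contradicting Theorem 1 with $\gamma=2$. □

### 4.3 The number of hubs

Proposition 1 with $t=r=1$ shows that (PS-BHLP) is NP-hard on a line with four hubs and one customer per relation. We now show that this hardness is caused by price setting, and that it disappears with fewer hubs. Part (a) is a standard consequence of minimum cut techniques for labeling problems; compare [7, 14].

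**Proposition 3.** *On line instances, the following problems are solvable in polynomial time: (a) the classical problem for any fixed $\kappa$, and (b) (PS-BHLP) for $\kappa\le3$.*

*Proof.* Enumerate the sets of hubs. By Lemma 3, only nodes in a gap between consecutive hubs have a choice, and this choice is binary. A sum of submodular functions of at most two binary variables each can be minimized by one minimum cut computation [10].

For $i,j$ in different gaps, the order of their hubs is fixed. Thus $\tilde c_{ij}$ is the sum of a function of $h(i)$ and a function of $h(j)$. For $i,j$ in the same gap between hubs $k,k'$, there is an additional term $\alpha c_{kk'}$ if $h(i)\ne h(j)$. Both forms are submodular, which proves (a).

For (b), consider a node $i$ in the gap between $k$ and $k'$. If $|c_{ik}-c_{ik'}|\ge\alpha c_{kk'}$, moving $i$ to the nearer hub increases no cost, so we fix it there. For each remaining node, let $x_i=1$ if it is allocated to the second hub from the left, and $x_i=0$ otherwise. As $\kappa\le3$, this hub borders every gap.

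Let $i,j$ be distinct remaining nodes. If they lie in the same gap and use different hubs, moving either one to the hub of the other lowers $\tilde c_{ij}$. Since $f_{ij}$ is nonincreasing, the profit is supermodular in $(x_i,x_j)$. If they lie in different gaps, then $\tilde c_{ij}=C-ux_i-u'x_j$ with constants $u,u'\ge0$. The profit is then supermodular because $f_{ij}$ is convex. All other relations depend on at most one variable, so one minimum cut maximizes $F$. □

## 5 Generalizations and limitations

Theorem 1 concerns exact solutions and the total length of the queries. It excludes neither approximate solutions from small queries nor algorithms that make very many small calls. We examine both possibilities for the general price-setting problem of [13].

There is a finite set $X$ of structures and a set of $n$ services. Service $s$ has unit cost $\tilde c_s(x)\ge0$ in structure $x$, and its customers define a function $f_s$ as in (1). There are no setup costs, so the problem is
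$$\mathrm{OPT}=\max_{x\in X}\sum_{s=1}^nf_s(\tilde c_s(x)).\tag{PS-BP}$$

The algorithm knows the customers but can access $X$ only through a prize-collecting oracle. A query lists arbitrary prizes for each service $s$, with total contribution $g_s(c)$ at cost $c$. The oracle returns some maximizer of $\sum_sg_s(\tilde c_s(x))$ together with its costs, and the algorithm finally outputs one of the returned structures. In this section, we allow randomization and count only oracle calls. An algorithm has *ratio* $\rho$ if its expected profit is at least $\rho\cdot\mathrm{OPT}$ for every instance and every way of breaking ties.

**Theorem 3.** *Let $k=k(n)$ be a positive integer and let*
$$\rho=\frac{k}{\ln n}\big(1-n^{-1/k}\big).$$

*(a) There is an algorithm for (PS-BP) with ratio $(1-o(1))\rho$ that makes $n+1$ calls, each with at most $k$ prizes per service.*

*(b) For every $\varepsilon>0$, there is $\delta>0$ such that, for all large $n$, no algorithm making at most $2^{n^\delta}$ calls with at most $kn$ prizes each has ratio $(1+\varepsilon)\rho$.*

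### 5.1 The algorithm

We use randomly shifted geometric rounding, a standard device; see, e.g., [5]. Piecewise linear approximation of separable objectives is studied in [11].

*Proof of Theorem 3(a).* Ignore services without customers. A call with the single prize $(1,p_s^1)$ for service $s$ reveals $\max_xf_s(\tilde c_s(x))$. So $n$ calls yield $\tau=\max_{s,x}f_s(\tilde c_s(x))\le\mathrm{OPT}$, and we may assume $\tau>0$.

Let $\theta=\ln(n\ln n)/k$. Draw $u$ uniformly from $[0,1]$ and define thresholds $t_i=\tau e^{-(i+u)\theta}$ for $i=0,\dots,k-1$. For each $s$ and $i$, take the real number $c$ with $f_s(c)=t_i$ and a customer attaining the maximum in (1) at $c$. Let $I_s$ consist of the customers chosen for $s$.

By Lemma 1, we can query $g_s=f_s^{I_s}$ with at most $k$ prizes per service. We output the answer to this query. Note that $g_s\le f_s$, and that $g_s\ge t_i$ wherever $f_s\ge t_i$.

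Let $x^*$ be optimal and $v=f_s(\tilde c_s(x^*))\le\tau$. The interval $(ve^{-\theta},v]$ contains at most one threshold. The thresholds have density $1/(\theta t)$ on $[\tau/(n\ln n),\tau]$. Therefore
$$\mathbb E\,g_s(\tilde c_s(x^*))\ge\frac1\theta\Big(v-\max\Big\{ve^{-\theta},\frac{\tau}{n\ln n}\Big\}\Big)^+\ge\frac{1-e^{-\theta}}\theta\Big(v-\frac\tau{n\ln n}\Big).$$
The profit of the output is at least $\sum_sg_s(\tilde c_s(x^*))$. Summing over $s$ shows that the ratio is at least
$$\frac{1-e^{-\theta}}{\theta}\Big(1-\frac1{\ln n}\Big)\ge\rho\cdot\frac{\ln n}{\ln(n\ln n)}\Big(1-\frac1{\ln n}\Big)=(1-o(1))\rho.\qquad\square$$

### 5.2 The matching lower bound

*Proof of Theorem 3(b).* Fix a small $\sigma>0$ and let $n$ be large. Put $v_0=0$ and $v_j=(1+\sigma)^{j-1}$ for $j\in[m]$, where $m$ is maximal with $v_m\le n^{1-\sigma}$. Then $m\ge(1-\sigma)\sigma^{-1}\ln n$. Define cost levels $c_j=(n+1)^{-j}$ for $j=0,\dots,m$.

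Every service has $m$ customers, with $p^z=c_{z-1}$ and $A^z=v_z/c_{z-1}$. By (1),
$$\tfrac n{n+1}\,v_j\le f_s(c_j)\le v_j .$$
A structure will be a vector $x\in\{0,\dots,m\}^n$ with costs $\tilde c_s(x)=c_{x_s}$. Write $v(x)=\sum_sv_{x_s}$ and define
$$\mu=\frac{\rho\,n\ln n}{2(1-n^{-\sigma})},\qquad X_0=\{x:v(x)\le(1+\sigma)^3\mu\}.$$
Since $\rho\ln n\ge1-1/n$, we have $\mu\ge n/4$.

Let $X=X_0\cup\{x^*\}$, where $x^*$ has independent coordinates with $\Pr[x^*_s\ge j]=1/(2v_j)$ for $j\in[m]$. In particular, $\Pr[x_s^*=0]=1/2$. We obtain
$$\mathbb E\,\mathrm{OPT}\ge\frac n{n+1}\cdot\frac n2\sum_{j=1}^m\Big(1-\frac{v_{j-1}}{v_j}\Big)\ge\frac n{n+1}\cdot\frac{1-\sigma}{2(1+\sigma)}\,n\ln n.\tag{5}$$

*Claim.* For any fixed query with at most $kn$ prizes, some element of $X_0$ is an optimal answer with probability at least $1-2^{1-n^{\sigma/2}}$.

To prove the claim, first replace each prize $(a,\lambda)$ by $(a,\min\{a,\lambda\})$. As all costs are at most one, this shifts the objective by a constant. All prizes now vanish at $c_0$. Discard those that also vanish at $c_m$. The *mark* of a remaining prize is the smallest $j$ with $ac_j<\lambda$. Let $\bar x_s$ be the largest mark of service $s$ that is at most $x_s^*$, or zero if there is none.

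If service $s$ has the distinct marks $j_1<\dots<j_r$, and $j_0=0$, then
$$\mathbb E\,v_{\bar x_s}=\frac12\sum_{i=1}^r\Big(1-\frac{v_{j_{i-1}}}{v_{j_i}}\Big)\le\frac1{2(1-n^{-\sigma})}\sum_{i=1}^r\big(1-e^{-\delta_i}\big),$$
where $\delta_1=\sigma\ln n$ and $\delta_i=\ln(v_{j_i}/v_{j_{i-1}})$ for $i\ge2$. These numbers sum to at most $\ln n$. Over all services, there are thus at most $kn$ numbers $\delta_i$, with sum at most $n\ln n$. Since $1-e^{-\delta}$ is concave and increasing, the terms $1-e^{-\delta_i}$ sum to at most $kn(1-n^{-1/k})=\rho\,n\ln n$. Hence $\mathbb E\,v(\bar x)\le\mu$.

The summands of $v(\bar x)$ are independent and lie in $[0,n^{1-\sigma}]$. By the Chernoff bound, $v(\bar x)\le(1+\sigma)\mu$ except with probability $\exp(-\sigma^2n^\sigma/12)$.

Let $J$ consist of $\lceil n^{\sigma/2}\rceil$ services with the largest values $g_s(c_m)$. Except with probability $2^{-|J|}$, some $s_0\in J$ has $x^*_{s_0}=0$. For large $n$, the two failure probabilities sum to at most $2^{1-n^{\sigma/2}}$. Assume that neither failure occurs, and define
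$$x_s=\begin{cases}m&\text{if }s\in J,\\ 0&\text{if }s\notin J\text{ and }\bar x_s=0,\\ \min\{x_s^*,\bar x_s+1\}&\text{otherwise.}\end{cases}$$
Then $v(x)\le(1+\sigma)^2\mu+|J|n^{1-\sigma}\le(1+\sigma)^3\mu$, so $x\in X_0$.

We compare $x$ with $x^*$ in the query. Suppose that a prize of a service $s\notin J$ contributes less at $x$ than at $x^*$. Its mark $j$ then satisfies $j\le\bar x_s$, and $x_s=\bar x_s+1\ge j+1$. So the prize loses at most $ac_{j+1}<\lambda/(n+1)$, while its contribution at $c_m$ exceeds $\lambda n/(n+1)$.

Service $s$ therefore loses at most $g_s(c_m)/n\le g_{s_0}(c_m)/n$. No service in $J$ loses anything, and $s_0$ gains $g_{s_0}(c_m)$. Thus $x$ is at least as good as $x^*$, which proves the claim.

Now order $X_0$ arbitrarily, and let the oracle return the first optimal element of $X_0$ whenever there is one. Fix the random bits of the algorithm and consider the queries it makes on the set $X_0$ alone. These do not depend on $x^*$. With $\delta=\sigma/4$, the claim and a union bound show that the algorithm receives the same answers on $X$ with probability at least $1-n^{-2}$. In that case, its output lies in $X_0$.

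Every structure has profit at most $n^2$, so the expected profit is at most $(1+\sigma)^3\mu+1$. Averaging over the random bits and comparing with (5), the ratio is at most
$$(1+o(1))\frac{(1+\sigma)^4}{1-\sigma}\,\rho .$$
For sufficiently small $\sigma$, this is less than $(1+\varepsilon)\rho$. □

For $k=1$, the best ratio is thus $(1+o(1))/\ln n$. For fixed small $\varepsilon>0$ and polynomially many calls, a ratio of $1-\varepsilon$ requires $\Theta(\varepsilon^{-1}\log n)$ prizes per service, and this many suffice.

Part (a) applies to hub location with $n=N^2$. Hence $O(\varepsilon^{-1}N^2\log N)$ prizes per call give a ratio of $1-\varepsilon$ for large $N$, in contrast to the quartic bound for exact solutions. Part (b) is proved only for the general problem, as its structures do not come from a hub network of polynomial size.

## 6 Conclusion

We determined, up to a factor $N^\varepsilon$, how many bits a deterministic polynomial-time algorithm must send to an oracle in order to solve the price-setting hub location problem exactly. For polynomially bounded data, fixed rational $\alpha\in(0,1)$, and assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, the answer is $N^2\min\{m,N^2\}$. The reduction of Pommerening et al. is therefore of essentially optimal size for up to $N^2$ customers per relation. Replacing their oracle by one call to the classical problem, with short numbers, is possible at a quadratic and essentially unavoidable increase in the number of nodes. For the general problem with nonnegative costs and no setup costs, we obtained the asymptotically exact loss caused by limiting the number of prizes.

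Two questions remain open. We do not know whether Theorem 2 holds with metric costs in the target instance. We also do not know whether the logarithmic factor in Theorem 3 is necessary for hub location itself, where the algorithm can inspect the network.
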